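# Ratio Splitting: Approximating Some Partition Problems with Nearly Linearly Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be any submodular function on $n$ elements with $f(\emptyset)=0$. We show that the cost curve of its principal sequence of partitions can be approximated within factor $1+\epsilon$ by a randomized polynomial time algorithm that evaluates $f$ only $n(\log n/\epsilon)^{O(1)}$ times. For nonnegative $f$, one run gives $k$-partitions for all $k$, within factor $2+\epsilon$ if $f$ is symmetric or posimodular and $\frac43+\epsilon$ if $f$ is monotone.

## 1 Introduction

Let $V$ be a set of $n\ge2$ vertices. A function $f:2^V\to\mathbf R$ is *submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ always holds, and *posimodular* if $f(A)+f(B)\ge f(A-B)+f(B-A)$ always holds. Symmetric submodular functions and monotone functions are posimodular. We access $f$ through a value oracle. The cost of a partition $\mathcal P$ of $V$ is $f(\mathcal P)=\sum_{X\in\mathcal P}f(X)$. For nonnegative submodular $f$, the *$k$-partition problem in submodular systems* ($k$-PPSS) asks for a cheapest partition into $k$ nonempty sets.

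Our starting point is the greedy splitting algorithm of Zhao, Nagamochi and Ibaraki [22]. It applies Queyranne's algorithm [18] repeatedly, makes $O(kn^3)$ oracle calls, and has guarantee $2-\frac2k$ for symmetric $f$. The same paper trades accuracy for speed in unweighted graphs: with Matula's algorithm [13], it obtains factor $(4+\epsilon)(1-\frac1k)$ in linear time per split. Quanrud [17] later obtained factor $2+\epsilon$ for graphs in nearly linear total time. We ask whether submodularity alone permits such a saving in oracle calls.

The other known general method uses the *principal sequence of partitions* [14, 15]. Suppose $f(\emptyset)=0$. Let $\mathrm{opt}(k)$ be the minimum of $f(\mathcal P)-f(V)$ over all $k$-partitions, and let $\ell$ be the lower convex envelope of $\mathrm{opt}$. Its slopes
$$\sigma_j=\ell(j+1)-\ell(j),\qquad 0\le\sigma_1\le\dots\le\sigma_{n-1},$$
are the *critical values* of $f$. The principal sequence is a chain of partitions whose costs trace $\ell$. The first critical value is
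$$\sigma_1=\min_{|\mathcal P|\ge2}\frac{f(\mathcal P)-f(V)}{|\mathcal P|-1}.$$
We call it the *strength* of $f$. It generalizes the strength of a graph [7], and for entropy functions it is the multivariate mutual information [4].

Chandrasekaran and Wang [5] showed that the principal sequence yields factor $2$ for posimodular $f$ and $\frac43$ for monotone $f$. When $k$ is part of the input, no smaller constants are possible with polynomially many calls [19].

Both methods are expensive. The principal sequence takes $O(n^2)$ submodular minimizations [14], or $O(n)$ parametric ones [8]. For integer values bounded by $M$, one minimization takes $\tilde O(n^2\log M)$ calls [12], and so does one minimum 2-partition [6]. Nearly linear bounds are known for a single minimization with additive error [2] or with a sparse minimizer [9]. We know of no published subquadratic bound for approximating the strength of a general submodular function within a constant factor.

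We first show how to split a system at a given price per part, using $n(\log n/\epsilon)^{O(1)}$ calls (Theorem 2). We then construct, within the same bound, a chain of partitions whose slopes are at most $1+\epsilon$ times the critical values (Theorem 3). This requires only submodularity and $f(\emptyset)=0$, and the bound is independent of the magnitude of $f$. Finally we derive factors $2+\epsilon$ and $\frac43+\epsilon$ for nonnegative posimodular and monotone systems, for all $k$ at once. For the strength and for symmetric $k$-PPSS with $k=2$, any finite factor needs $\Omega(n)$ calls. All our algorithms are randomized and succeed with high probability.

In graphs one could proceed by an expander decomposition. That is not available here, since submodular sparsest cut cannot be approximated within $o(\sqrt{n/\log n})$ with polynomially many calls [21]. We sample instead a graph in which the boundary of a set $X$ is inflated by a factor of about $\sqrt{|X|}$ (Lemma 2). This weak bound still lets us shrink many members of an unknown optimal partition in each round. After polylogarithmically many rounds, at most one member still meets a cluster, and the cluster can be contracted.

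## 2 Orders and Partitions

Until Section 5 we assume only that $f$ is submodular and $f(\emptyset)=0$. Both properties survive restricting $f$ to a subset and *contracting* a subset to one vertex. We use the following known result on small sets.

**Theorem 1 (Narayanan [14]; see also [5, 15])** *For $U\subseteq V$, the principal sequence of $f$ restricted to $U$ can be computed in time polynomial in $|U|$. So can, for any $t$, a partition $\mathcal U$ of $U$ minimizing $f(\mathcal U)-t|\mathcal U|$.* □

We assume $1/n\le\epsilon\le1/20$, since for smaller $\epsilon$ Theorem 1 already meets our bounds. Put $L=c\ln n$ for a large constant $c$, where $n$ always denotes the size of the input. We use exact arithmetic and exact sampling from explicit distributions.

Each elementary bad event below has probability $O(e^{-L})$, and there are $(nL)^{O(1)}$ of them. Thus with probability at least $1-1/n$ none occurs; we write *w.h.p.* for this. A run that exceeds its stated bounds is aborted. For a vector $x$ we write $x(S)=\sum_{v\in S}x(v)$.

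For disjoint sets $A,B,W$ define
$$I(A;B\mid W)=f(A\cup W)+f(B\cup W)-f(A\cup B\cup W)-f(W)\ge0,$$
and omit $W$ when it is empty. The chain rule
$$I(A;B\cup B'\mid W)=I(A;B\mid W)+I(A;B'\mid W\cup B)$$
shows that $I$ is monotone in $A$ and in $B$.

The *excess* of a family $\mathcal Q=\{X_1,\dots,X_q\}$ of disjoint sets is
$$\kappa(\mathcal Q)=\sum_i f(X_i)-f\Big(\bigcup_iX_i\Big)=\sum_i I(X_i;X_1\cup\dots\cup X_{i-1}).$$
It does not increase when the $X_i$ are replaced by subsets. Let $g(S)=\sum_{v\in S}f(v)-f(S)$ be the excess of the vertices of $S$ in the current contracted system. The function $g$ is supermodular and monotone, and contraction does not increase it.

For an order $\pi$ of a set $C$, let $C_{<v}$ be the set of predecessors of $v$, and put
$$y^\pi(v)=I(v;C_{<v}),\qquad \rho^\pi(X)=y^\pi(X)-g(X).$$
We have $y^\pi(P)=g(P)$ for every prefix $P$. Hence binary search samples a vertex in proportion to $y^\pi$ with $O(\log n)$ calls, as in [2, 3].

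**Lemma 1** *(i) $\rho^\pi\ge0$, and $\sum_{X\in\mathcal Q}\rho^\pi(X)=\kappa(\mathcal Q)$ for every partition $\mathcal Q$ of $C$.*

*(ii) Suppose that $\pi$ begins with a set $P$, followed by $v$ and then $u$. Exchanging $v$ and $u$ lowers $y^\pi(u)$ and raises $y^\pi(v)$ by $I(u;v\mid P)$.*

*(iii) If a partition $\mathcal Q$ of $C$ separates $u$ and $v$, then $\kappa(\mathcal Q)\ge I(u;v\mid P)$ for all $P\subseteq C-\{u,v\}$.*

**Proof.** We have $y^\pi(X)\ge\sum_{v\in X}I(v;X\cap C_{<v})=g(X)$. The sum in (i) equals $g(C)-\sum_Xg(X)=\kappa(\mathcal Q)$. Part (ii) is the chain rule. For (iii), let $X$ be the member containing $u$. The exchange in (ii) changes $\rho^\pi(X)$ by $I(u;v\mid P)$, and both values lie in $[0,\kappa(\mathcal Q)]$. □

Let $A,B,W\subseteq C$ be disjoint with $J=I(A;B\mid W)>0$. A *random link* of $(A,B\mid W)$ is drawn as follows. Order $A$ and $B$ independently and uniformly at random. Then choose $(u,v)\in A\times B$ with probability
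$$I(u;v\mid W\cup A_{<u}\cup B_{<v})/J.$$
By the chain rule these numbers sum to one. Two binary searches, first for $u$ and then for $v$, take $O(\log n)$ calls. A link *crosses* $X$ if exactly one of its ends is in $X$.

**Lemma 2** *For every partition $\mathcal Q$ of $C$, a random link satisfies*
$$\sum_{X\in\mathcal Q}\frac{\Pr[\text{the link crosses }X]}{\sqrt{|X|}}\le\frac{L^2\kappa(\mathcal Q)}{J}.$$

**Proof.** We adapt the classical bound on the total influence of a monotone function (see [16]). By symmetry it suffices to bound the contribution of the events $u\in X,\ v\notin X$ by half of the right hand side.

Fix the order of $B$. For $Z\subseteq A$, consider the order of $C$ that lists $W$, $Z$, $B$, $A-Z$ and then the rest. Inside each block other than $B$, use one fixed order of $C$. Let $\rho_X(Z)$ be the value of $\rho^\pi(X)$ for this order.

Moving $u\in X\cap A$ from the block $A-Z$ to the block $Z$ is a sequence of exchanges. By Lemma 1(ii), none of them increases $\rho_X$. Counting only the exchanges with $B-X$ gives
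$$\rho_X(Z-u)-\rho_X(Z+u)\ \ge\sum_{v\in B-X}I\big(u;v\mid W\cup(Z-u)\cup B_{<v}\big).\tag{1}$$

Let $Z$ contain each vertex of $A$ independently with probability $p$. When $p$ is uniform in $[0,1]$, the set $Z-u$ is distributed as $A_{<u}$. For fixed $p$,
$$\sum_{u\in X\cap A}\mathbf E\big[\rho_X(Z-u)-\rho_X(Z+u)\big]=\frac{\mathbf E[\rho_X(Z)\,d_X]}{p(1-p)},\qquad d_X=p|X\cap A|-|X\cap Z|.$$
By (1) and Lemma 1(i), the contribution in question is therefore at most
$$\frac{\kappa(\mathcal Q)}J\int_0^1\frac{\mathbf E\big[\max_X|d_X|/\sqrt{|X|}\,\big]}{p(1-p)}\,dp .$$

Summing variances bounds the expectation by $\sqrt{np(1-p)}$. Hoeffding's lemma bounds it by $\sqrt{\ln 2n}$. Use the first bound when $\min\{p,1-p\}\le1/n$, and the second otherwise. The integral is then $O(\log^{3/2}n)\le L^2/2$. □

## 3 Three Procedures on a Cluster

In this section we fix a price $t>0$, a set $C$ called a *cluster*, and weights $\mu$ on $C$ that satisfy the next condition.

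**Condition 1** *$\mu(v)\ge t$ for all $v\in C$, $\ g(S)\le\mu(S)$ for all $S\subseteq C$, and $N:=\mu(C)/t\le3n$.*

The three procedures will deal with the large members, the singleton members and the remaining small members of an unknown partition of $C$.

### 3.1 Mixing

The first procedure follows the cut-matching game [10], with removal of sparse sets as in [20]. It adds one random link at a time. Put $\phi=\epsilon/(3L)$.

**Lemma 3** *There is a number $\beta=(L/\epsilon)^{O(1)}$ for which the following holds. With $N(L/\epsilon)^{O(1)}$ calls we can find a partition $\{A_1,\dots,A_r,K\}$ of $C$, where $r\ge0$, such that*
$$\mu(A_i)\le\tfrac12\mu(C)\ \text{ for all }i,\qquad \kappa(\{A_1,\dots,A_r,K\})\le\phi\sum_i\mu(A_i).$$
*If $\mathcal Q$ is a fixed partition of $C$ with $q\ge2$ members and $\kappa(\mathcal Q)\le t(q-1)$, then w.h.p.*
$$\sum_{X\in\mathcal Q}\frac{\min\{\mu(K\cap X),\mu(K-X)\}}{\sqrt{|X|}}\le\beta t(q-1).\tag{2}$$

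**Proof.** Start with $K=C$, and give each vertex $v$ its unit vector $\mathbf r_v\in\mathbf R^C$. Let
$$\Pi=\sum_{\{u,v\}\subseteq K}\mu(u)\mu(v)\|\mathbf r_u-\mathbf r_v\|^2=\mu(K)\sum_{v\in K}\mu(v)\|\mathbf r_v-\bar{\mathbf r}\|^2,$$
where $\bar{\mathbf r}$ is the weighted mean over $K$. Initially $\Pi\le N^2t^2$. We repeat the following step while $\Pi>t^2/(4N)$.

*Choosing a cut.* Let $p_v$ be the inner product of $\mathbf r_v$ with a common random sign vector, divided by $\sqrt{2L}$. We require that
$$|p_u-p_v|\le\|\mathbf r_u-\mathbf r_v\|\ \ (u,v\in K),\qquad \sum_{v\in K}\mu(v)(p_v-\bar p)^2\ge\frac{\Pi}{4L\mu(K)}.$$
The first requirement fails with probability at most $n^2e^{-L}$, by Hoeffding's inequality. The second holds with probability at least $1/12$, by the Paley–Zygmund inequality. Here we use that a positive semidefinite form in random signs has second moment at most three times its squared mean. We resample until both hold, which needs no oracle calls.

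Shift $p$ so that its weighted median is $0$. Change its sign if necessary, so that the positive values carry at least half of $\sum_v\mu(v)p_v^2$. Choose $\theta>0$ to maximize $\theta^2\mu(\{p\ge\theta\})$, and let $A^0=\{v\in K:p_v\ge\theta\}$.

List the positive values in decreasing order. By the choice of $\theta$, each $p_v^2$ is at most $\theta^2\mu(A^0)$ divided by the total weight up to and including $v$. Summing gives $\sum_{p_v>0}\mu(v)p_v^2\le(1+\ln N)\,\theta^2\mu(A^0)$. Hence
$$\theta^2\mu(A^0)\ge\frac{\Pi}{8L^2\mu(K)}.\tag{3}$$

Let $\eta=\phi/12$. Divide $K-A^0$ into
$$E_1=\{(1-\eta)\theta\le p<\theta\},\quad E_2=\{(1-2\eta)\theta\le p<(1-\eta)\theta\},\quad B^0=\{p<(1-2\eta)\theta\}.$$
Put $A=A^0\cup E_1$. Since $p>0$ on $A$, we have $\mu(A)\le\mu(K)/2$. The choice of $\theta$ also gives
$$\mu(E_1\cup E_2)\le\big((1-2\eta)^{-2}-1\big)\mu(A^0)\le\phi\mu(A)/2.$$

*A sparse cut.* If $I(A;K-A)\le\phi\mu(A)$, remove $A$ from $K$ and make it the next $A_i$. This does not increase $\Pi$, and it happens fewer than $|C|$ times. The two claims about the $A_i$ follow.

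*A link.* Otherwise, write
$$I(A;K-A)=I(E_1;E_2)+I(A^0;E_2\mid E_1)+I(A;B^0\mid E_2).$$
By Condition 1 the first term is at most $g(E_1\cup E_2)\le\phi\mu(A)/2$. So one of the other two terms has a value $J\ge\phi\mu(A)/4$. Draw a random link $(u,v)$ for that term. In either case $p_u-p_v\ge\eta\theta$. Update simultaneously
$$\mathbf r_u\leftarrow\mathbf r_u+\frac{t}{2\mu(u)}(\mathbf r_v-\mathbf r_u),\qquad \mathbf r_v\leftarrow\mathbf r_v+\frac{t}{2\mu(v)}(\mathbf r_u-\mathbf r_v).$$
The mean $\bar{\mathbf r}$ is unchanged. Since $\mu\ge t$, the value of $\Pi$ drops by at least $\mu(K)\,t\,\eta^2\theta^2/2$. By (3), this is at least a fraction $t\eta^2/(16L^2\mu(A))$ of $\Pi$.

*Number of links.* Before the last step, $\ln\Pi$ falls by at most $\ln(4N^3)\le L$ in total. Therefore
$$\sum_{\text{links}}\frac t{\mu(A)}\le T_0:=\frac{16L^3}{\eta^2}+1.\tag{4}$$
In particular there are at most $T_0N$ links, which bounds the number of calls.

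*Proof of (2).* Let $\delta(X)$ be the number of links that cross $X$. Each link adds at most $2$ to $\sum_X\delta(X)/\sqrt{|X|}$. By Lemma 2 and (4), the conditional means of these increments sum to at most $4L^2T_0(q-1)/\phi$. The Chernoff bound for adapted sequences gives, w.h.p.,
$$\sum_X\delta(X)/\sqrt{|X|}\le(8L^2T_0/\phi+2L)(q-1).$$

Fix $X$, and let $\alpha_v\in[0,1]$ be the sum of the coordinates of $\mathbf r_v$ indexed by $X$. The two quantities
$$\sum_{v\in C-X}\mu(v)\alpha_v\qquad\text{and}\qquad\sum_{v\in X}\mu(v)(1-\alpha_v)$$
start at zero. They change only at links crossing $X$, and then by at most $t/2$.

At the end, $\|\mathbf r_u-\mathbf r_v\|^2\le1/(4N)$ for all $u,v\in K$. Since $|X|\le N$, this gives $|\alpha_u-\alpha_v|\le\frac12$. So either $\alpha\ge\frac14$ on all of $K$, or $\alpha\le\frac34$ on all of $K$. It follows that $\min\{\mu(K\cap X),\mu(K-X)\}\le2t\delta(X)$. Thus (2) holds with $\beta=16L^2T_0/\phi+4L$. □

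### 3.2 Peeling

The second procedure is a randomized multiplicative weights method, in the style of [11].

**Lemma 4** *With $N(L/\epsilon)^{O(1)}$ calls we can find a set $D\subseteq C$ and a list of orders of $C$ such that*
$$g(C)-g(D)\le(1+8\epsilon)t\,|C-D|.$$
*W.h.p., the average $x$ of the vectors $y^\pi$ over the list satisfies $x(v)\ge(1+3\epsilon)t$ for all $v\in D$.*

**Proof.** Let $t'=(1+8\epsilon)t$, $\lambda=2L/\epsilon^2$ and $M=\lceil\lambda\mu(C)/t'\rceil$. Start with $D=C$ and counters $n_v=0$. For integers $0\le j<(1-2\epsilon)\lambda$, write $S_j=\{v\in D:n_v\le j\}$. Perform the following $M$ times.

1. While some $S_j$ has $g(D)-g(D-S_j)<t'|S_j|$, remove it from $D$.
2. Append to the list an order $\pi$ that begins with $D$, sorted by nonincreasing counters.
3. Choose at most one vertex, taking $v$ with probability $\lambda y^\pi(v)/(Mt')$, and increase its counter by one.

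The probabilities in step 3 sum to at most $g(C)/\mu(C)\le1$. The bound on $g(C)-g(D)$ follows from step 1. The number of calls is $O((M+|C|)\lambda)$.

Give $v\in D$ the value $(1-\epsilon)^{n_v}$ if $n_v<(1-2\epsilon)\lambda$, and the value $0$ otherwise. Let $\Phi$ be the total value. The vector of values is a nonnegative combination of the indicators of the sets $S_j$. After step 1,
$$y^\pi(S_j)=g(D)-g(D-S_j)\ge t'|S_j|.$$
Hence step 3 lowers $\Phi$ by at least $\epsilon\lambda\Phi/M$ in expectation. At the end, $\mathbf E\Phi\le ne^{-\epsilon\lambda}$.

A vertex of $D$ with $n_v<(1-2\epsilon)\lambda$ would force $\Phi\ge e^{-\epsilon(1-\epsilon)\lambda}$. By Markov's inequality, w.h.p. no such vertex remains.

The conditional probabilities of choosing $v$ sum to $\lambda x(v)/t'$. So w.h.p.
$$n_v\le(1+\epsilon)\lambda x(v)/t'+L/\epsilon.$$
For $v\in D$ this yields $x(v)\ge(1-3.5\epsilon)t'\ge(1+3\epsilon)t$. □

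### 3.3 Local search

Let $x$ be as in Lemma 4, and put $\rho(X)=x(X)-g(X)$. This function is nonnegative and submodular. We cannot afford to compute $x$, so we sample from it. The third procedure is a subgradient method for sparse minimizers (compare [9]). It stays local by conservation of mass, as do push methods for graphs [1].

**Lemma 5** *Let $C'\subseteq C$ and $s\ge2$. With $N(sL/\epsilon)^{O(1)}$ calls we can find at most $|C'|$ subsets $U_v$ of $C'$, each of size $(s/\epsilon)^{O(1)}$, such that the following holds w.h.p. Every nonempty $X\subseteq C'$ with $\mu(X)\le st$ and $\rho(X)\le2t$ has a nonempty subset $X'$ that lies in some $U_v$ and satisfies $\rho(X')\le\rho(X)+\epsilon t$.*

**Proof.** Scale so that $t=1$, and set
$$\gamma=\epsilon/s,\quad h=25s/\gamma,\quad \Delta=4sh,\quad H=\Delta^2/\gamma,\quad T=\lceil5H/\gamma\rceil .$$
For $Y\subseteq C$ and $c\in C-Y$, define
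$$w^\pi(c,Y)=I(c;Y\cup C_{<c})-y^\pi(c)\ge0.$$
Let $w(c,Y)$ be its average over the list. For a prefix $P$ of $\pi$,
$$\sum_{c\in P-Y}w^\pi(c,Y)=g(Y\cup P)-g(Y)-g(P)+y^\pi(P\cap Y).\tag{5}$$
In particular $\sum_cw^\pi(c,Y)=\rho^\pi(Y)\le y^\pi(Y)$, and $\sum_cw(c,Y)=\rho(Y)$.

*Estimates.* A *batch* consists of $M'=\lceil3\Delta h^2L\mu(C)\rceil$ independent trials, each of weight $\mu(C)/M'$. A trial draws $\pi$ uniformly from the list. It then draws at most one vertex, taking $u$ with probability $y^\pi(u)/\mu(C)$. The total weight of the trials that draw $u$ is an unbiased estimate of $x(u)$.

Given $Y$, every trial with $u\in Y$ further draws at most one $c\in C-Y$, with probability $w^\pi(c,Y)/y^\pi(Y)$. By (5) this takes $O(|Y|+\log n)$ calls per trial. We obtain nonnegative unbiased estimates of each $w(c,Y)$ and of their sum.

Suppose that $Y$ is chosen before the batch and $x(Y)\le\Delta$. By the Chernoff bound, w.h.p. these estimates, and those of $x(u)$ for $u\in Y$, all have error at most $1/h$. Moreover, only $(sL/\epsilon)^{O(1)}$ trials have $u\in Y$.

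Using a first batch, let $F$ consist of the vertices $c\in C'$ with $\mu(c)\le s$ whose estimate of $x(c)$ is at most $2.5s$. W.h.p., $x\le3s$ on $F$, and $F$ contains every $c\in C'$ with $\mu(c)\le s$ and $x(c)\le2s$. Each $X$ in the statement has $x(X)=g(X)+\rho(X)\le2s$. Therefore $X\subseteq F$.

*The search from $v\in F$.* Keep numbers $z(c)$ for $c\in F-v$, initially zero. In each of $T$ iterations, let
$$Y=\{v\}\cup\{c:z(c)\ge H\},$$
ordered with $v$ first and then by nonincreasing $z$. Define
$$a(c)=\begin{cases}I(c;Y_{<c})-x(c)&(c\in Y-v),\\ w(c,Y)&(c\in F-Y).\end{cases}$$
Estimate $a$ by a vector $b$, using a fresh batch, and add $b$ to $z$. The searches from all $v$ run in parallel and share the batch of each iteration. Let $U_v$ be the union of the sets $Y$ in the search from $v$.

*Locality.* We show by induction that, after $i$ iterations, $z\ge0$ and $\sum_cz(c)\le4si$. If this holds before an iteration, then $|Y|\le1+4sT/H\le h$. Thus $x(Y)\le3sh$ and $g(Y)\le sh$. The estimates therefore have the stated accuracy, and $|b(c)|\le\Delta\le H$.

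Only coordinates with $z(c)\ge H$ can decrease, so $z$ stays nonnegative. The entries of $a$ sum to $\rho(v)-\rho(Y)$ on $Y-v$, and to at most $\rho(Y)$ elsewhere. Hence $\sum_cb(c)\le x(v)+1\le4s$. This completes the induction. It also gives $|U_v|\le hT$ and the bound on the calls.

*Accuracy.* Take $X$ as in the statement, and any $v\in X$. In a given iteration, let $Y_\theta=\{v\}\cup\{c:z(c)\ge\theta\}$ for $H\le\theta\le2H$. This is a prefix of $Y$.

Extend the order of $Y$ to $C$ according to $\pi$, and add the vertices of $X-Y_\theta$ to $Y_\theta$ in this order. By submodularity, each increment of $\rho$ is at least the corresponding increment along the full order. Averaging over $\pi$ gives $\rho(X\cup Y_\theta)\ge\rho(Y_\theta)-a(X-Y_\theta)$. A second use of submodularity gives
$$\rho(X\cap Y_\theta)\le\rho(X)+a(X-Y_\theta).\tag{6}$$

Choose $\theta$ uniformly in $[H,2H]$. Then $\Pr[c\notin Y_\theta]=\chi(z(c))$, where $\chi$ equals $1$ on $[0,H]$, falls linearly to $0$ on $[H,2H]$, and vanishes afterwards. Since $\chi$ is $(1/H)$-Lipschitz,
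$$\chi(z)\,b\le\int_z^{z+b}\chi+\frac{b^2}{2H}.$$
Over the $T$ iterations the integrals telescope to at most $1.5H$. So for each $c$, the average of $\chi(z(c))a(c)$ over the iterations is at most
$$\frac{1.5H}{T}+\frac{\Delta^2}{2H}+\frac1h\le\gamma.$$
Since $|X|\le s$, some iteration and some $\theta$ have $a(X-Y_\theta)\le\epsilon$. By (6), the set $X'=X\cap Y_\theta$, which contains $v$, is as required. □

## 4 Splitting at a Given Price

Call a partition $\mathcal Q$ *$t$-sparse* if any $j\ge2$ of its members have excess less than $t(j-1)$. This property survives increasing $t$ and restricting $\mathcal Q$ to a subset. Our aim is a cheap partition that refines an unknown $t$-sparse partition.

**Lemma 6** *Let $\mathcal U$ minimize $f(\mathcal U)-t|\mathcal U|$ over the partitions of $U$.*

*(i) Each member of $\mathcal U$ lies inside a member of every $t$-sparse partition.*

*(ii) If $\emptyset\ne X'\subseteq U$ and $g(X')>t(|X'|-1)$, then two vertices of $X'$ lie in the same member of $\mathcal U$.*

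**Proof.** If (i) failed, splitting the offending member along the sparse partition would lower the objective. In (ii) we have $|X'|\ge2$, since $g$ vanishes on singletons. If the vertices of $X'$ lay in distinct members, these members would have excess at least $g(X')$. Merging them would lower the objective. □

Let $s=\lceil(8\beta/\epsilon)^2\rceil$ and $R=\lceil16sL/\epsilon\rceil$. Table 1 describes one *phase* on a system with vertex set $V'$ and $m=|V'|$, under the assumption $g(V')\le2tm$. One execution of steps 4–7 is a *round*.

Table 1: A phase at price $t$.

| | |
|---|---|
| 1 | Choose any order $\pi$ of $V'$, and set $\mu(v)\leftarrow t+y^\pi(v)$; |
| 2 | Make $V'$ a cluster of age $0$; |
| 3 | **while** some cluster $C$ with $\vert C\vert\ge2$ has age less than $R$ **do** |
| 4 | Compute $A_1,\dots,A_r,K$ by Lemma 3, and $D$ and the orders by Lemma 4; |
| 5 | Compute the sets $U_v$ of Lemma 5 for $C'=K\cap D$; |
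| 6 | Replace $C$ by the singletons of $C-D$ and the sets $A_i\cap D$, all of age $0$, and by $C'$, whose age is that of $C$ plus one (empty sets are dropped); |
| 7 | Find $\mathcal U$ as in Lemma 6 for every $U_v$, and contract the members of all these partitions, adding up their weights; |
| 8 | **end** |
| 9 | Output the partition $\mathcal P$ formed by the clusters. |

In step 7, overlapping members are merged into one vertex. Condition 1 holds initially, by Lemma 1(i) and because $\mu(V')\le3tm$. It survives restriction and contraction.

**Lemma 7** *A phase makes $m(L/\epsilon)^{O(1)}$ calls, and its output satisfies $\kappa(\mathcal P)\le(1+9\epsilon)tm$. For any fixed $t$-sparse partition $\mathcal Q$ of $V'$, w.h.p. $\mathcal P$ refines $\mathcal Q$.*

**Proof.** Whenever a vertex of $V'$ lies in some $A_i$, the weight of its cluster is at least halved. This happens at most $\log_2(3n)<L$ times. So each vertex takes part in $O(RL)$ rounds. A round on $C$ makes $(\mu(C)/t)(L/\epsilon)^{O(1)}$ calls, and the first claim follows.

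Step 6 raises the excess of the partition into clusters by at most
$$g(C)-g(D)+\phi\sum_i\mu(A_i).$$
At most $m$ vertices are ever peeled off as singletons, so the terms $g(C)-g(D)$ total at most $(1+8\epsilon)tm$. The other terms total at most $\phi L\mu(V')\le\epsilon tm$. This proves the second claim.

By Lemma 6(i), step 7 never merges vertices from different members of $\mathcal Q$. It remains to show that a cluster of age $R$ meets only one member. Define
$$\psi(i)=\begin{cases}i&(i\le s),\\ s+\lceil\log_2(i/s)\rceil&(i>s),\end{cases}\qquad \Psi(C)=\sum_{Z\in\mathcal Q}\psi(|Z\cap C|),$$
where sizes count the current contracted vertices. The function $\psi$ is nondecreasing, and $\psi(i)\le\min\{i,2s\}$ for $i\le n$.

Consider a round in which $\mathcal Q$ divides $C$ into $q\ge2$ nonempty pieces. Their excess is less than $t(q-1)$. We discard three kinds of pieces $X$.

- At most one piece has $\mu(K\cap X)>\mu(K-X)$.
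- By Lemma 1(i), at most $(q-1)/(1+\epsilon)$ pieces have $\rho(X)>(1+\epsilon)t$.
- At most $\epsilon(q-1)/4$ pieces contribute more than $4\beta t/\epsilon$ to the sum (2).

At least $\epsilon(q-1)/4\ge\epsilon q/8$ pieces remain. Each of them satisfies
$$\rho(X)\le(1+\epsilon)t,\qquad \mu(K\cap X)\le\tfrac t2\sqrt{s|X|}.$$
We claim that each such piece lowers $\Psi$ by at least one when $C$ is replaced by the contracted $C'$. There are three cases.

1. If $|X|>s$, then $|K\cap X|\le|X|/2$, so $\psi$ drops.
2. If $|X|\le s$ and $X\not\subseteq C'$, then $X$ loses a vertex.
3. If $|X|\le s$ and $X\subseteq C'$, then $\mu(X)\le st$. Lemma 5 gives a nonempty $X'\subseteq X\cap U_v$ with $\rho(X')\le(1+2\epsilon)t$. Since $X'\subseteq D$, Lemma 4 gives
$$g(X')=x(X')-\rho(X')\ge(1+3\epsilon)t|X'|-(1+2\epsilon)t>t(|X'|-1).$$
By Lemma 6(ii), step 7 merges two vertices of $X$.

No term of $\Psi$ increases, and $\Psi(C)\le2sq$. Hence the round multiplies $\Psi$ by at most $1-\epsilon/(16s)$.

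Suppose a cluster of age $R$ met two members of $\mathcal Q$. Then so did its $R$ predecessors, and we would have $2\le\Psi\le ne^{-L}$. This is a contradiction. □

**Theorem 2** *Let $\tau>0$, and let a system obtained by restriction and contraction have vertex set $V'$ with $g(V')\le\tau n^3$. With $|V'|(L/\epsilon)^{O(1)}$ calls we can find a partition $\mathcal P$ of $V'$ such that*
$$\kappa(\mathcal P)\le(1+12\epsilon)\,\tau\,(|\mathcal P|-1).$$
*For any fixed $\tau$-sparse partition $\mathcal Q$ of $V'$, w.h.p. $\mathcal P$ refines $\mathcal Q$.*

**Proof.** Let $m$ and $G$ be the number and the excess of the current vertices. While $m>1/\epsilon$ and $G>(1+10\epsilon)\tau m$, run a phase at price
$$t=\frac{G}{(1+10\epsilon)m}>\tau$$
and contract the members of its output. By Lemma 7, these contractions respect $\mathcal Q$, and each phase multiplies $G$ by at most $1-\epsilon/2$. So there are $O(L/\epsilon)$ phases.

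If the loop ends with $m\le1/\epsilon$, output the partition of Theorem 1 at price $\tau$. It refines $\mathcal Q$ by Lemma 6(i). Comparing it with the one-member partition gives $\kappa(\mathcal P)\le\tau(|\mathcal P|-1)$.

Otherwise output the current vertices. Then $G\le(1+10\epsilon)\tau m\le(1+12\epsilon)\tau(m-1)$. □

## 5 $k$-PPSS and Ratio Splitting Algorithm

For $t>0$, let $\mathcal Q_t$ minimize $\kappa(\mathcal Q)-t|\mathcal Q|$ over the partitions of $V$, with as few members as possible. Merging members strictly increases the objective, so $\mathcal Q_t$ is $t$-sparse. By the definition of $\ell$,
$$|\mathcal Q_t|=1+|\{j:\sigma_j<t\}|.\tag{7}$$
We will apply Theorem 2 at increasing prices. The next lemma removes the dependence on the range of these prices.

**Lemma 8** *With $O(n\log n)$ calls we can find partitions $\mathcal R_1,\dots,\mathcal R_n$ of $V$, each refining the previous one, with $|\mathcal R_j|=j$ and the following property. Put $G_j=\kappa(\mathcal R_j)$, and let $\mathcal R(t)$ be the finest $\mathcal R_j$ with $G_j<tn^3$. Then $\mathcal R(t)$ refines $\mathcal Q_t$ for every $t>0$.*

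**Proof.** Start from the singletons $\mathcal R_n$. Given $\mathcal R_j$, contract its members and order the resulting vertices. Then
$$G_j=\sum_v\sum_{u<v}I(u;v\mid V_{<u}).$$
Two binary searches, each keeping the half with the larger average, find a term of value at least $G_j/n^2$. Merge its two vertices to obtain $\mathcal R_{j-1}$.

Suppose that $\mathcal R_j$ refines $\mathcal Q_t$ and $G_j\ge tn^3$. The chosen term is then at least $tn>\kappa(\mathcal Q_t)$. By Lemma 1(iii), $\mathcal R_{j-1}$ also refines $\mathcal Q_t$. Downward induction on $j$ proves the lemma. □

Table 2: Ratio splitting algorithm (RSA).

| | |
|---|---|
| 1 | Compute $\mathcal R_1,\dots,\mathcal R_n$; |
| 2 | $\mathcal P\leftarrow$ the finest $\mathcal R_j$ with $G_j=0$; $\ t\leftarrow0$; |
| 3 | **while** $\vert\mathcal P\vert<n$ **do** |
| 4 | $j\leftarrow\vert\mathcal P\vert$; $\ t\leftarrow\max\{(1+\epsilon)t,\ G_{j+1}/n^3\}$; |
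| 5 | For each member $C$ that $\mathcal P$ had at step 4 and that contains two or more members of $\mathcal R(t)$: restrict $f$ to $C$, contract these members, and split $C$ by Theorem 2 with $\tau=t$; |
| 6 | **end** |
| 7 | Output the chain of all distinct partitions obtained, starting from $\{V\}$. |

**Theorem 3** *Let $f$ be any submodular function on $n$ vertices with $f(\emptyset)=0$, and let $0<\epsilon<1$. A randomized polynomial time algorithm with $n(\log n/\epsilon)^{O(1)}$ oracle calls finds, with probability at least $1-1/n$, a chain of partitions*
$$\{V\}=\mathcal P_1,\ \mathcal P_2,\ \dots,\ \mathcal P_r=\{\{v\}:v\in V\}$$
*in which each $\mathcal P_{i+1}$ arises by splitting one member of $\mathcal P_i$, and*
$$\frac{f(\mathcal P_{i+1})-f(\mathcal P_i)}{|\mathcal P_{i+1}|-|\mathcal P_i|}\le(1+\epsilon)\,\sigma_{|\mathcal P_i|}.\tag{8}$$

**Proof.** We analyze RSA. Step 2 splits $V$ at cost zero, if it splits $V$ at all. By induction, $\mathcal R(t)$ refines $\mathcal P$ whenever step 5 is reached. Each system in step 5 has excess less than $tn^3$, and by Lemma 8, $\mathcal Q_t$ induces a $t$-sparse partition of it. So w.h.p. $\mathcal P$ refines $\mathcal Q_t$ after step 5.

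We claim that after step 4,
$$t\le(1+\epsilon)\sigma_j.\tag{9}$$
Let $t^-$ be the previous price. If $t^->0$, then $|\mathcal Q_{t^-}|\le j$, so $\sigma_j\ge t^-$ by (7). Next let $t^*=G_{j+1}/n^3$, which is positive by step 2. Lemma 8 gives $|\mathcal Q_{t^*}|\le|\mathcal R(t^*)|\le j$, so $\sigma_j\ge t^*$ as well. This proves (9).

By Theorem 2, every split in the subsequent step 5 costs at most $(1+12\epsilon)(1+\epsilon)\sigma_j$ per additional member. The critical values are nondecreasing, so (8) follows after rescaling $\epsilon$.

It remains to count calls. In one iteration, the systems of step 5 have at most $2(|\mathcal R(t)|-j)$ vertices in total. Charge the work to the indices $j'$ with $j<j'\le|\mathcal R(t)|$. By (9), each such index satisfies
$$\frac t{1+\epsilon}\le\sigma_j\le\ell(j+1)\le G_{j+1}\le G_{j'}<tn^3.$$
Prices grow by a factor of at least $1+\epsilon$, so each index is charged in $O(L/\epsilon)$ iterations. The total is $n(L/\epsilon)^{O(1)}$ calls.

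Finally, $G_{j+1}/n^3\le t\le(1+\epsilon)G_{j+1}$ in every iteration. Hence there are only $O(nL/\epsilon)$ iterations, and the running time is polynomial. □

Summing (8) gives $\kappa(\mathcal P_i)\le(1+\epsilon)\ell(|\mathcal P_i|)$. We obtain the next corollary.

**Corollary 1** *Within the bounds of Theorem 3, the strength of any submodular function with $f(\emptyset)=0$ can be approximated within factor $1+\epsilon$, with $\mathcal P_2$ as a witness. Moreover, each $\mathcal P_i$ has excess at most $(1+\epsilon)\,\mathrm{opt}(|\mathcal P_i|)$.* □

For the other values of $k$ we perform one split partially, as in [5, 15]. The constants below are those of [5]. We check that they persist for an approximate chain.

**Corollary 2** *Let $f$ be nonnegative and submodular. Within the bounds of Theorem 3, the $k$-PPSS can be approximated simultaneously for all $k$ within factor $2+\epsilon$ if $f$ is symmetric or posimodular, and within factor $\frac43+\epsilon$ if $f$ is monotone.*

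**Proof.** Reset $f(\emptyset)$ to $0$. This preserves submodularity and the cost of every partition. Corollary 1 covers the case $k=|\mathcal P_i|$, so let $|\mathcal P_i|<k<|\mathcal P_{i+1}|$.

Suppose that $\mathcal P_{i+1}$ splits $C$ into $b$ blocks with excess $\kappa$. Put $a=k-|\mathcal P_i|$, $\ \theta=a/b$ and $F=f(\mathcal P_i)\ge f(C)$. By (8),
$$\Lambda:=F+\theta\kappa\le f(V)+(1+\epsilon)\ell(k).\tag{10}$$
Since $f(V)\ge0$, this is at most $1+\epsilon$ times the optimum.

Obtain a $k$-partition $\mathcal P$ from $\mathcal P_i$ by separating from $C$ the $a$ cheapest blocks. Their costs sum to at most $\theta(\kappa+F)$. Let $B$ be their union. Submodularity gives $f(\mathcal P)\le f(\mathcal P_{i+1})=F+\kappa$.

In the posimodular case, $f(C-B)\le f(C)+f(B)$, so $f(\mathcal P)\le F+2\theta(\kappa+F)$. This is at most $2\Lambda$ when $\theta\le\frac12$. When $\theta>\frac12$, we use $F+\kappa\le2\Lambda$.

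In the monotone case, $f(C-B)\le f(C)$, so
$$f(\mathcal P)-\Lambda\le\xi:=\min\{\theta F,\ (1-\theta)\kappa\}.$$
Also $\Lambda\ge\xi\big(\frac1\theta+\frac\theta{1-\theta}\big)\ge3\xi$. Hence $f(\mathcal P)\le\frac43\Lambda$.

The chain contains fewer than $2n$ blocks, so evaluating them takes $O(n)$ further calls. Rescaling $\epsilon$ finishes the proof. □

The two hypergraph objectives of [22] are also covered. A hyperedge that meets $p\ge2$ members is paid for $p-1$ times in $cost_1$, and once in $cost_2$.

**Corollary 3** *Consider a hypergraph with nonnegative hyperedge costs. The following hold for all $k$ at once, within the bounds of Theorem 3.*

*(i) Given an oracle for the cost of the hyperedges meeting a set, $cost_1$ can be approximated within factor $2+\epsilon$.*

*(ii) Given an oracle for the cost of the hyperedges inside a set, $cost_2$ can be approximated within factor $(1+\epsilon)d$, where $d\ge2$ bounds the size of a hyperedge.*

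**Proof.** Let $f$ be the oracle function in (i), and its negative in (ii). Then $f$ is submodular and the objective is the excess. In the notation of the last proof, separate the $a$ blocks $B'$ with the smallest values $I(B';C-B')$.

Counting each hyperedge shows that these values, summed over all $b$ blocks, total at most $2\kappa$ in (i) and $d\kappa$ in (ii). So the excess grows by at most $2\theta\kappa$ and $d\theta\kappa$ respectively. Now subtract $f(V)$ from both sides of (10), which uses only (8). □

Before closing this section, we show that the dependence on $n$ is optimal up to logarithmic factors.

**Theorem 4** *Suppose that a randomized algorithm finds, with probability at least $\frac23$, a partition that approximates the strength or the minimum 2-partition within some finite factor. Then it makes $\Omega(n)$ calls, even for nonnegative symmetric $f$.*

**Proof.** Let $n\ge3$, choose $v$ uniformly, and let $f$ be the cut function of the single hyperedge $V-v$. The only partition with two or more members and cost zero is $\{\{v\},V-v\}$. The function $f$ differs from the cut function of the hyperedge $V$ only at $\{v\}$ and $V-v$. So $q$ calls identify $v$ with probability at most $(q+1)/n$. □

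## 6 Conclusion and Remark

We have shown that nearly linearly many oracle calls approximate the cost curve of the principal sequence of any submodular function with $f(\emptyset)=0$. For nonnegative symmetric, posimodular and monotone systems, this attains the best possible constants for the $k$-PPSS up to $\epsilon$, with no factor $k$ in the number of calls.

Several limitations should be noted. The guarantee concerns costs, and the partitions found need not resemble those of the exact principal sequence. The exponent of $\log n/\epsilon$ is large, and the computation besides the oracle calls is polynomial rather than nearly linear. For symmetric $f$ and small $k$, the factor $2-\frac2k$ of [22] remains better than ours. We leave open whether Theorem 3 has a deterministic version, and whether it extends to the target split problem of [22].
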